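# BAYES RULES, SLOW ADVICE AND PREDICTION IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

A Bayesian guarantee may fail on a null set of parameters. We determine a general price for removing this set. Consider a sequential problem with finite-valued observations, an analytic parameter set and any Borel criterion of success. If the Bayes rules succeed with positive probability under every prior, then one procedure succeeds at every parameter, provided it receives advice about the parameter at an arbitrarily slow rate. Finite advice is not always enough. No advice is needed for criteria that are monotone in the cumulative Brier or logarithmic score and tolerate an integrable term plus a slowly growing one. We then characterize the analytic sets of predictors whose convex hull, with any one further predictor included, can be matched in asymptotic mean square error on every binary sequence. They are the sets that shatter no dense tree.

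*AMS subject classifications.* Primary 62M20, 62C10; secondary 62C20, 03E15.
*Key words and phrases.* Combining forecasts, worst-case behavior, Bayes rules, determinacy, shattering.

**1. Introduction and summary.** We begin in the setting of Foster (1991). The data form a sequence $R=(R_1,R_2,\dots)$ in $\Omega=\{0,1\}^{\mathbb N}$. A history is a finite binary string, and a predictor $S$ assigns a number in $[0,1]$ to each history. Write $S(n)$ for $S(R_1\cdots R_{n-1})$. Predictors are compared through their cumulative Brier scores:

$$L_n(S)=\sum_{i=1}^n (S(i)-R_i)^2,\qquad d_R(A,B)=\liminf_{n\to\infty}\frac{L_n(A)-L_n(B)}{n}.$$

DEFINITION. $B$ is *as strong as* $A$ if $d_R(A,B)\ge 0$ for every $R$. $A$ *beats* $B$ on $R$ if $d_R(B,A)>0$.

Because of the lower limit, being as strong as $A$ demands more than never being beaten by $A$.

Foster constructed a predictor as strong as the whole convex hull of a finite set, and another as strong as every member of a countable set. He also showed that no predictor is as strong as all others. Where is the boundary?

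A necessary condition comes from putting a prior on the rival predictor and the data. If some predictor is as strong as every rival, then the Bayes predictor almost surely does as well as the rival that was drawn. Whether the converse holds is an instance of a much wider question. *If a goal is met almost surely under every prior, can it be met at every parameter?* For consistent estimation the answer is no. We show that in great generality the answer is very nearly yes.

Parameter sets will be *analytic*, that is, continuous images of $\mathbb N^{\mathbb N}$ in a Polish space. Every nonempty Borel set is analytic. Predictors carry the product topology.

Theorem 1 is the main result. It applies to sequential problems with finitely many possible situations at each time. It covers posterior means, Bayes tests and any other method that depends on prior averages through a closed, convex-valued correspondence. Success may be defined by *any* Borel relation between the parameter and the rule. Suppose that no prior has a Bayes rule that is certain to fail, and let $g(n)$ increase to infinity as slowly as we please. Then there is one procedure that reads a string of advice bits and succeeds at each parameter when given the right string. The first $g(n)$ bits fix its decisions up to time $n$ to within $2^{-n}$. No smoothness, identifiability, entropy or independence condition is needed. The conclusion is false for bounded $g$.

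Theorem 2 removes the advice in prediction problems whose criterion is stable under small increases of the Brier or logarithmic score. In particular, the necessary condition above is sufficient for analytic sets of rivals.

Theorem 3 gives a combinatorial answer for convex hulls. An analytic set $\mathscr D$ has the property that, for every predictor $A$, some predictor is as strong as the convex hull of $\mathscr D\cup\{A\}$, if and only if $\mathscr D$ shatters no dense tree. The same condition characterizes when a one-sided martingale strong law holds for all members of $\mathscr D$ at once.

These are existence results. They give neither computable procedures nor finite sample bounds.

The null set in question goes back to Doob (1949), and Freedman (1965) showed that it can be topologically large. Kleijn (2016) removes it for a given prior under testing and contiguity conditions. Lower bounds for most parameters appear in Rissanen (1986) and Merhav and Feder (1995). Ryabko (2016) proved that a minimax predictor exists for asymptotic Kullback–Leibler loss and asked whether the game has a value. For analytic classes this is a special case of Theorem 2.

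The closest precedent for Theorem 1 is Shmaya (2008). He used determinacy to show that a randomized forecaster can pass any Borel test of forecasts and outcomes that the true probabilities pass. His tests cannot involve an unobserved parameter. Revealing a witness slowly during a game is a device of Crone, Fishman and Jackson (2020), and Debs and Saint Raymond (1996) use games to obtain continuous selections. Our fixed point step is related to Levin (1976) and to the randomized rounding of Kakade and Foster (2008).

Shattered trees are due to Littlestone (1988). Rakhlin, Sridharan and Tewari (2015) use finite trees to characterize uniform martingale laws. Bousquet, Hanneke, Moran, van Handel and Yehudayoff (2021) use infinite trees and games to characterize learning with finitely many mistakes on noiseless data. Athreya, Hitchcock, Lutz and Mayordomo (2007) relate the predictability of a set of sequences to its fractal dimensions. Theorem 3 requires neither uniformity nor noiseless data. Its proof borrows from Ben-David, Pál and Shalev-Shwartz (2009) the idea of indexing predictors by their mistake times.

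**2. Exploring uncountable sets.** Let HALF be the predictor that always outputs $1/2$. For uncountable sets, passing to the convex hull is a real step.

EXAMPLE 1. Let $c_i=1/2$ for odd $i$ and $c_i=-1/4$ for even $i$. For $\omega\in\Omega$ put

$$f_\omega(i)=\begin{cases}\tfrac12+c_i(2\omega_i-1),&\text{if }R_j=\omega_j\text{ for all }j<i,\\ \tfrac12,&\text{otherwise.}\end{cases}$$

The average score of $f_\omega$ tends to $9/32$ on $\omega$ and to $1/4$ on every other sequence. So HALF is as strong as every $f_\omega$. However, the average score of $\frac25f_\omega+\frac35\mathrm{HALF}$ on $\omega$ tends to $9/40$. Given any $S$, choose $\omega_i=1$ exactly when $S(i)\le1/2$, as in Foster's Lemma 1. Then $L_n(S)\ge n/4$ on $\omega$, so a member of the convex hull beats $S$.

One might hope to split a set into countably many pieces, each with a uniform bound, and then combine the pieces. This does not reach all cases.

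EXAMPLE 2. Let $\mathscr D$ consist of the predictors that output $1/2$, except during the $k^2$ steps after an initial string $1^k0$, when they may output 0 or 1 in any manner. On each sequence every member is eventually $1/2$. So HALF is as strong as the convex hull of $\mathscr D$.

Now write the compact set $\mathscr D$ as a countable union. By Baire's theorem, one piece is dense in a nonempty open subset of $\mathscr D$. For large $k$, every string of length $k^2$ following $1^k0$ is then predicted perfectly by a member of that piece. Hence, for any predictor, the worst-case excess in average score over this piece has upper limit at least $1/4$.

In estimation, success under every prior does not even give a countable set of rules that covers all parameters.

EXAMPLE 3. Let the parameter be the sequence $R$ itself. Split the times into infinite sets $E_1,E_2,\dots$, and let

$$\phi(R)=\sum_{j\ge1} 2\cdot3^{-j}\,\mathbf 1\{R_n=1\text{ for infinitely many }n\in E_j\}.$$

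Say that $S$ succeeds at $R$ if $S(n)\to\phi(R)$. By martingale convergence, the posterior mean of $\phi$ succeeds almost surely under every prior.

Given $S_1,S_2,\dots$, build $R$ recursively. For $n\in E_j$, take a point of the Cantor set nearest to $S_j(n)$, written with ternary digits 0 and 2. Put $R_n=1$ exactly when its $j$th digit is 0. If $S_j(n)\to\phi(R)$, this digit eventually equals the $j$th digit of $\phi(R)$. Either value of that digit contradicts the definition of $\phi$. So every $S_j$ fails at $R$.

We will need one standard fact. In Lemma 1 and Theorem 2, $L_n$ may be either the Brier score or the logarithmic score $-\sum_{i\le n}\log|1-R_i-S(i)|$. For the Brier score,

$$L_n(p)-L_n(S)=2\sum_{i=1}^n(S(i)-p(i))(R_i-p(i))-\sum_{i=1}^n(S(i)-p(i))^2.\tag{1}$$

LEMMA 1. *Let $\mu$ be a probability measure on $\Omega$, and let $p(n)$ be a version of $\mu(R_n=1\mid R_1,\dots,R_{n-1})$. For each predictor $S$ there is a $\mu$-integrable $C\ge0$ such that, almost surely, $L_n(p)\le L_n(S)+C$ for all $n$.*

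PROOF. The process $\exp(L_n(p)-L_n(S))$ is a supermartingale starting at 1. For the logarithmic score it is a likelihood ratio. For the Brier score, use (1) and the bound $e^{\lambda^2/8}$ of Hoeffding (1963) on the conditional mean of $e^{\lambda(R_i-p(i))}$, with $\lambda=2(S(i)-p(i))$. Let $C=\sup_{n\ge0}(L_n(p)-L_n(S))$. The maximal inequality gives $\mu(C>t)\le e^{-t}$. □

**3. Results.** Let $I$ be the union of finite sets $I_1\subset I_2\subset\cdots$, where $I_n$ lists the situations that can arise by time $n$. A *rule* is a point of $X=[0,1]^I$. For predictors and estimators based on binary data, $I_n$ is the set of histories of length less than $n$. Other choices allow observations and actions from any finite sets, which may grow with $n$.

Let $\Theta$ be an analytic parameter set. A prior is a Borel probability measure on $\Theta$.

DEFINITION. Let $m:\Theta\to[0,1]^{\mathbb N}$ be Borel, and let $V$ be the closed convex hull of its range. A *Bayes method* is a closed set $B\subset V\times X$ whose sections $B(u)$, $u\in V$, are nonempty and convex. The *Bayes rules* for a prior $\pi$ are the elements of $B(\int m\,d\pi)$.

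Thus $m$ lists the quantities that a Bayesian averages. Suppose the data have law $P_\theta$, always assumed Borel in $\theta$. Suppose we wish to estimate a Borel quantity $y(\theta,\sigma)\in[0,1]$ after the history $\sigma$. Let $m$ list the numbers $P_\theta(\sigma)$ and $P_\theta(\sigma)y(\theta,\sigma)$. The equations

$$S(\sigma)\int P_\theta(\sigma)\,d\pi=\int P_\theta(\sigma)y(\theta,\sigma)\,d\pi$$

define a Bayes method, whose rules are the versions of the posterior mean. When $y$ is the conditional probability that the next outcome is 1, these are the *Bayes predictors*. Minimizing posterior expected loss over randomized choices among finitely many actions, with a bounded Borel loss, is also a Bayes method.

DEFINITION. Let $g$ be a nondecreasing sequence of nonnegative integers. A *$g$-family* is a collection of rules $S_a$, indexed by $a\in\{0,1\}^{\mathbb N}$, such that

$$|S_a(i)-S_{a'}(i)|\le2^{-n}\qquad\text{for all }i\in I_n$$

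whenever $a$ and $a'$ agree in their first $g(n)$ places.

We think of $a$ as advice. A *criterion* is a Borel subset $W$ of $\Theta\times X$. The rule $S$ *succeeds* at $\theta$ if $(\theta,S)\in W$, and otherwise it *fails* there.

THEOREM 1. *Fix an analytic parameter set, a Bayes method, a Borel criterion and a nondecreasing unbounded $g$. At least one of the following holds.*

(a) *There is a $g$-family that contains, for every $\theta$, a rule that succeeds at $\theta$.*

(b) *There are a compact set $K\subset\Theta$, a prior concentrated on $K$, and a Bayes rule for this prior that fails at every point of $K$.*

*In particular, if every Bayes rule for every prior succeeds on a set of positive prior probability, then* (a) *holds for every such $g$.*

A bounded $g$ gives a finite family, so Example 3 shows that $g$ must be unbounded.

The proof uses two published results. The first is Borel determinacy [Martin (1975)]. Consider a two-player game of perfect information and infinite length, with a finite nonempty set of legal moves at each position. If the set of plays won by the first player is Borel, then one of the players has a winning strategy.

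The second is the fixed point theorem of Glicksberg (1952). A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

Let $U$ be the set of binary sequences with infinitely many ones. It is Borel and homeomorphic to $\mathbb N^{\mathbb N}$. The graph of $m$ is analytic [Kechris (1995), Section 14]. So there is a continuous map $a\mapsto\theta(a)$ from $U$ onto $\Theta$ for which $a\mapsto m(\theta(a))$ is also continuous.

Put $g(0)=0$ and $\delta_n=2^{-n-3}$, and let $G_n$ be the set of multiples of $\delta_n$ in $[0,1]$. Nature and a statistician play as follows at each stage $n$.

1. Nature announces the bits $a_j$ for $g(n-1)<j\le g(n)$. At most stages there may be none.
2. The statistician announces a table $z_n:I_n\to G_n$. For $n>1$ it must satisfy $|z_n(i)-z_{n-1}(i)|\le2\delta_{n-1}$ for $i\in I_{n-1}$.

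The grids are nested, so a legal move always exists. Let $Z$ be the compact set of legal sequences $z=(z_1,z_2,\dots)$. Each defines a rule $S^z(i)=\lim_n z_n(i)$, and

$$|S^z(i)-z_n(i)|\le4\delta_n=2^{-n-1}\qquad(i\in I_n).\tag{2}$$

In particular, $z\mapsto S^z$ is continuous. Nature wins if $a\in U$ and $S^z$ fails at $\theta(a)$. This is a Borel condition, so the game is determined.

CLAIM A. *If the statistician has a winning strategy, then* (a) *holds.*

PROOF. Let $z(a)$ be the reply of that strategy to $a$, and put $S_a=S^{z(a)}$. The table $z_n$ depends only on the first $g(n)$ bits of $a$. By (2), the rules $S_a$ form a $g$-family. Each parameter is $\theta(a)$ for some $a\in U$. Nature loses the corresponding play, so $S_a$ succeeds at that parameter. □

CLAIM B. *If Nature has a winning strategy, then there is a continuous $\psi:Z\to\Theta$ such that $m\circ\psi$ is continuous and $S^z$ fails at $\psi(z)$ for every $z$.*

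PROOF. Let $a(z)$ be the reply of that strategy to $z$. Each bit of $a(z)$ depends on finitely many tables, so $z\mapsto a(z)$ is continuous. Since the strategy wins, $a(z)\in U$ for every $z$. Take $\psi(z)=\theta(a(z))$. □

Many sequences $z$ describe the same rule, and $\psi$ may treat them quite differently. We therefore average over the descriptions.

CLAIM C. *There are probability measures $\nu_S$ on $Z$, weakly continuous in $S\in X$, such that $\nu_S\{z:S^z=S\}=1$.*

PROOF. Independently for each $n$ and $i\in I_n$, round $S(i)$ at random, giving $z_n(i)$ the value $v\in G_n$ with probability

$$\max\{0,\;1-|S(i)-v|/\delta_n\}.$$

Then $|z_n(i)-S(i)|\le\delta_n$ for all $n$ and $i\in I_n$. Hence $z$ is legal and $S^z=S$. The probability of each cylinder set is continuous in $S$. Every continuous function on $Z$ is a uniform limit of functions of finitely many coordinates, so weak continuity follows. □

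PROOF OF THEOREM 1. By determinacy and Claim A, we may assume that Nature has a winning strategy. Let $\pi_S$ be the image of $\nu_S$ under $\psi$. By Claims B and C,

$$u(S)=\int m\,d\pi_S=\int m(\psi(z))\,\nu_S(dz)$$

is a continuous map from $X$ to $V$. So the correspondence $S\mapsto B(u(S))$ has a closed graph and nonempty convex values. Let $S$ be a fixed point. Then $S$ is a Bayes rule for $\pi_S$.

The set $K=\psi(\{z:S^z=S\})$ is compact, and $\pi_S(K)=1$. By Claim B, $S$ fails at each point of $K$. This is (b). □

One way to do without advice is to report the answers for all possible advice. This gives small confidence sets for any quantity that Bayesians can estimate.

COROLLARY 1. *Let $\Theta$ be analytic and $\phi:\Theta\to[0,1]$ be Borel. Suppose that under every prior, almost surely, the posterior mean of $\phi$ at time $n$ is within $\varepsilon_n$ of $\phi(\theta)$ for all large $n$. Let $k(n)\ge1$ be nondecreasing and unbounded. Then some procedure lists at most $k(n)$ numbers at time $n$ so that, for every $\theta$, $P_\theta$-almost surely, a listed number is within $\varepsilon_n+2^{-n}$ of $\phi(\theta)$ for all large $n$.*

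*The same holds with "for all large $n$" replaced in both places by "infinitely often," or by "on a set of times of density one."*

PROOF. Let $S$ succeed at $\theta$ if, $P_\theta$-almost surely, $|S(n)-\phi(\theta)|\le\varepsilon_n$ on the required set of times. This criterion is Borel. Apply Theorem 1 with $g(n)=\lfloor\log_2k(n)\rfloor$. At time $n$, list $S_a(n)$ for one extension $a$ of each string of length $g(n)$. □

In prediction, the whole family can be merged into a single rule.

DEFINITION. A criterion for predictors is *stable* if there is a nonnegative sequence $e(n)\to\infty$ with the following property. Suppose that $S$ succeeds at $\theta$ and that, for some $P_\theta$-integrable $C$,

$$L_n(S')\le L_n(S)+C+e(n)\quad\text{for all }n,\quad P_\theta\text{-almost surely.}$$

Then $S'$ succeeds at $\theta$.

For example, let $f_\theta$ be a benchmark predictor, Borel in $\theta$, with finite expected scores. Put $\Delta_n=(L_n(S)-L_n(f_\theta))/r_n$ for any positive $r_n\to\infty$. The requirements that $\limsup\Delta_n\le v$ almost surely, or that $\liminf\Delta_n\le v$ almost surely, are stable with $e(n)=\sqrt{r_n}$. So are the corresponding requirements on $E_\theta\Delta_n$.

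THEOREM 2. *Let $\Theta$ be analytic, and let the criterion be Borel and stable for the Brier or the logarithmic score. Exactly one of the following holds.*

(a) *A single predictor succeeds at every $\theta$.*

(b) *There is a prior under which each predictor fails at almost every $\theta$.*

*Moreover,* (a) *holds if and only if, under every prior, the Bayes predictors succeed at almost every $\theta$.*

The merging uses exponential weights [Vovk (1990), Kivinen and Warmuth (1999)].

CLAIM D. *For each $g$-family of predictors there is a predictor $S$ such that $L_n(S)\le L_n(S_a)+2g(n)+4$ for all $a$, $n$ and $R$.*

PROOF. Let $a[n]$ consist of the first $g(n)$ bits of $a$ followed by zeros. Put

$$T_a(n)=\frac{S_{a[n]}(n)+2^{-n}}{1+2^{1-n}}.$$

Then $|T_a(n)-S_a(n)|\le2^{1-n}$. Also, $T_a(n)$ gives each outcome at least $1/(1+2^{1-n})$ times the probability that $S_a(n)$ gives it. Summing over time gives $L_n(T_a)\le L_n(S_a)+4$ for either score.

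With $da$ denoting fair coin-tossing measure, define

$$S(n)=\frac{\int T_a(n)\,e^{-L_{n-1}(T_a)/2}\,da}{\int e^{-L_{n-1}(T_a)/2}\,da}.$$

The functions $e^{-(x-R_n)^2/2}$ and $|1-R_n-x|^{1/2}$ are concave in $x\in[0,1]$. So Jensen's inequality and induction give

$$e^{-L_n(S)/2}\ge\int e^{-L_n(T_{a'})/2}\,da'\ge2^{-g(n)}e^{-L_n(T_a)/2}.$$

The last step holds because $L_n(T_a)$ depends only on the first $g(n)$ bits of $a$. Take logarithms. □

PROOF OF THEOREM 2. Let $\pi$ be a prior, $p$ a Bayes predictor for it and $S$ any predictor. Apply Lemma 1 to $\mu=\int P_\theta\,d\pi$. The resulting $C$ is $P_\theta$-integrable for almost every $\theta$. By stability,

$$\text{for }\pi\text{-almost every }\theta,\text{ if }S\text{ succeeds at }\theta,\text{ then so does }p.\tag{3}$$

Choose a nondecreasing unbounded $g$ with $2g(n)\le e(n)$, and apply Theorem 1. In its first case, Claim D and stability give (a). In its second case, (3) gives (b). Clearly (a) and (b) exclude each other. Finally, (a) and (3) imply that all Bayes predictors succeed almost everywhere, while (b) gives a prior for which they do not. □

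Take the criterion that the asymptotic average Kullback–Leibler loss be at most $v$, where $v$ is below the minimax value. Then (b) holds, so the maximin value is at least $v$. This proves the equality of values asked about by Ryabko (2016), for analytic classes.

We now return to the Brier score and the worst case.

COROLLARY 2. *Let $\mathscr D$ be an analytic set of predictors. Some predictor is as strong as every member of $\mathscr D$ if and only if every probability measure $\mu$ on $\Omega$, with conditional probabilities $p$, satisfies*

$$\mu\text{-almost surely, }\ d_R(f,p)\ge0\text{ for all }f\in\mathscr D.$$

*Some predictor is never beaten by a member of $\mathscr D$ if and only if the same holds with $d_R(p,f)\le0$ in place of $d_R(f,p)\ge0$.*

PROOF. Necessity follows from Lemma 1. For sufficiency, let $\Theta=\mathscr D\times\Omega$, and let $P_{(f,R)}$ be the point mass at $R$. The criteria $d_R(f,S)\ge0$ and $d_R(S,f)\le0$ are Borel and stable. The Bayes predictors for a prior are the conditional probabilities of its marginal on $\Omega$. Apply Theorem 2. □

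For convex hulls, this condition can be made combinatorial. A *tree* is a nonempty set $T$ of histories, closed under taking prefixes, in which each history has a one-step extension. A *fork* is a history with both of its one-step extensions in $T$. A *branch* is a sequence $R$ with all of its prefixes in $T$. Let $N_n(R)$ count the forks among the prefixes of $R$ of length less than $n$.

DEFINITION. $\mathscr D$ *shatters a dense tree* if there are a tree $T$, a predictor $h$ and a number $\gamma>0$ such that every branch $R$ has two properties:

1. $\limsup_n N_n(R)/n\ge\gamma$.
2. Some $f\in\mathscr D$ satisfies $(2R_i-1)(f(i)-h(i))\ge\gamma$ whenever $R_1\cdots R_{i-1}$ is a fork.

If the first property holds with $\liminf$, we call the tree *persistently dense*.

In words, however the data turn at the forks, some member of $\mathscr D$ anticipates every turn.

THEOREM 3. *For an analytic set $\mathscr D$ of predictors, the following are equivalent.*

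(i) *For every predictor $A$, some predictor is as strong as every element of the convex hull of $\mathscr D\cup\{A\}$.*

(ii) *For every probability measure $\mu$ on $\Omega$, with conditional probabilities $p$, almost surely*

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^nf(i)(R_i-p(i))\le0\quad\text{for all }f\in\mathscr D.$$

(iii) *$\mathscr D$ shatters no dense tree.*

*The following are also equivalent to one another.*

(i′) *For every predictor $A$, some predictor is never beaten by any $\lambda f+(1-\lambda)A$ with $f\in\mathscr D$ and $0\le\lambda\le1$.*

(ii′) *Statement* (ii) *holds with $\liminf$ in place of $\limsup$.*

(iii′) *$\mathscr D$ shatters no persistently dense tree.*

The main step is from (iii) to (ii), and it uses slow advice again. Fix $\gamma=1/q$ for an integer $q\ge2$. Let $g(n)=\lfloor\sqrt n\rfloor$, and let $a\mapsto f_a$ map $U$ continuously onto $\mathscr D$.

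A builder and a chooser play as follows. At stage $n$ the builder announces the bits $a_j$ for $g(n-1)<j\le g(n)$. He then either names $R_n$ himself, or offers a threshold $t_n\in\{0,\gamma,2\gamma,\dots,1\}$ and lets the chooser name $R_n$.

Let $J$ be the set of stages with an offer, and write $J_n=J\cap\{1,\dots,n\}$. The builder wins if

$$a\in U,\qquad (2R_n-1)(f_a(n)-t_n)\ge\gamma\ \text{ for all }n\in J,\qquad\limsup_n|J_n|/n\ge\gamma.\tag{4}$$

For the primed statements, use $\liminf$ in (4). Both games are Borel.

CLAIM E. *Under* (iii), *or* (iii′) *in the primed game, the chooser has a winning strategy.*

PROOF. Otherwise the builder has one. The histories that can occur when he follows it form a tree. Each such history determines the play so far, since it contains all of the chooser's answers. The forks are exactly the histories at which the builder makes an offer. Let $h$ be the offered threshold at forks and 0 elsewhere. By (4), $\mathscr D$ shatters this tree, and the tree is dense, or persistently dense in the primed game. □

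CLAIM F. *Suppose the chooser has a winning strategy. Then there are predictors $h_{a,J}$, for $a\in\{0,1\}^{\mathbb N}$ and $J\subset\mathbb N$, with two properties.*

1. *As a function of the history, $h_{a,J}(n)$ depends only on $J_{n-1}$ and the first $g(n)$ bits of $a$.*
2. *For each $f\in\mathscr D$ and $R\in\Omega$, there are $a$ and $J$ such that*

$$(2R_i-1)(f(i)-h_{a,J}(i))\le2\gamma\qquad\text{for all }i\notin J,\tag{5}$$

*and $|J_n|\le\gamma n$ for all large $n$. In the primed game, the last inequality holds for infinitely many $n$.*

PROOF. The predictor $h_{a,J}$ simulates a play against the winning strategy. In this play the builder announces $a$, and the outcomes are the actual data.

At stage $n$, after the bits are announced, let $t^1$ be the least threshold that the chooser would answer with 1. Let $t^0$ be the greatest threshold that she would answer with 0. One of these may not exist. Predict $h_{a,J}(n)=t^1$ if it exists, and 1 otherwise.

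Once $R_n$ is seen, continue the simulation as follows. If $n\in J$ and $t^{R_n}$ exists, the builder offers $t^{R_n}$ and receives the answer $R_n$. Otherwise he names $R_n$. This gives the first property.

Given $f$ and $R$, choose $a\in U$ with $f_a=f$. Define $J$ recursively by including $n$ exactly when

$$(2R_n-1)(f(n)-h_{a,J}(n))>2\gamma.$$

Then (5) holds. Let $n\in J$, and write $h=h_{a,J}(n)$.

If $R_n=1$, then $h<f(n)-2\gamma<1$. So $t^1$ exists, equals $h$, and satisfies $f(n)-t^1>\gamma$.

If $R_n=0$, then $h>f(n)+2\gamma$. So $h-\gamma$ is a threshold, and by the definition of $h$ it would be answered with 0. Hence $t^0$ exists and $t^0-f(n)\ge h-\gamma-f(n)>\gamma$.

Thus the simulated offers occur exactly on $J$, and the first two conditions in (4) hold. The chooser wins, so the third condition fails. □

PROOF OF THEOREM 3. Assume (iii), and fix $\mu$ and $\gamma=1/q$. Put $H=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$. At most $e^{nH}$ subsets of $\{1,\dots,n\}$ have size at most $\gamma n$. So the predictors $h_{a,J}$ with $|J_n|\le\gamma n$ have at most $2^{g(n)}e^{nH}$ different restrictions to times $1,\dots,n$.

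For each of them, $h_{a,J}(i)(R_i-p(i))$ is a martingale difference lying in a predictable interval of length at most 1. Hoeffding's inequality gives

$$\mu\Big(\sum_{i=1}^nh_{a,J}(i)(R_i-p(i))>n\sqrt H\Big)\le e^{-2nH}.$$

The numbers $2^{g(n)}e^{-nH}$ are summable. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$.

Fix such an $R$ and any $f\in\mathscr D$, and take $a$ and $J$ from Claim F. Since $R_i-p(i)=(2R_i-1)|R_i-p(i)|$, the product $(f(i)-h_{a,J}(i))(R_i-p(i))$ is at most $2\gamma$ for $i\notin J$. It is at most 1 for $i\in J$. Hence

$$\frac1n\sum_{i=1}^nf(i)(R_i-p(i))\le3\gamma+\sqrt H$$

for all large $n$ with $|J_n|\le\gamma n$. The exceptional null set does not depend on $f$. Letting $q\to\infty$ proves (ii). The same argument leads from (iii′) to (ii′).

Next assume (ii). The martingale strong law shows that $\sum_{i\le n}A(i)(R_i-p(i))$ and $\sum_{i\le n}p(i)(R_i-p(i))$ are $o(n)$ almost surely. By (1), every predictor $M$ satisfies

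$$L_n(p)-L_n(M)\le2\sum_{i=1}^n(M(i)-p(i))(R_i-p(i)).$$

So almost surely $d_R(M,p)\ge0$ for all $M$ in the convex hull of $\mathscr D\cup\{A\}$. This hull is analytic, being a countable union of continuous images of analytic sets. Corollary 2 gives (i). Under (ii′), the same inequality gives $d_R(p,M)\le0$ for all $M=\lambda f+(1-\lambda)A$, and Corollary 2 gives (i′).

Finally, suppose that $\mathscr D$ shatters a dense tree, with $h$ and $\gamma$ as in the definition. Let $\mu$ follow the tree and toss a fair coin at each fork. On a branch, $R_i-p(i)$ equals $(2R_i-1)/2$ at forks and 0 elsewhere. So the predictor $f$ attached to the branch satisfies

$$\sum_{i=1}^n(f(i)-h(i))(R_i-p(i))\ge\gamma N_n(R)/2.$$

Almost surely, $\sum_{i\le n}(h(i)-p(i))(R_i-p(i))=o(n)$. Put $\lambda=\gamma^2/2$ and $M=\lambda f+(1-\lambda)p$. For any predictor $S$, Lemma 1 and (1) show that on almost every branch

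$$L_n(S)-L_n(M)\ge\lambda\gamma N_n(R)-\lambda^2n-o(n).$$

After division by $n$, the right side has upper limit at least $\gamma^4/4$. So $S$ is not as strong as $M$, and (i) fails with $A=p$. For a persistently dense tree, the lower limit is at least $\gamma^4/4$. Then $M$ beats $S$, and (i′) fails. □

Every countable set satisfies (ii). So Theorem 3 contains the asymptotic assertions of both of Foster's theorems. It also covers Example 2, and it shows that (i) is preserved under countable unions of analytic sets.

EXAMPLE 4. The two halves of Theorem 3 describe different sets. Let $E$ be a set of times with upper density 1 and lower density 0. Define $f_\omega$ as in Example 1, but with $c_i=1/2$ on $E$ and $c_i=0$ elsewhere.

These predictors shatter, with $h=\mathrm{HALF}$, the dense tree that forks at the times in $E$ and has outcome 0 at all other times. So (i) fails. Each of them equals $1/2$ outside $E$, so (ii′) holds. Thus for some $A$ no predictor is as strong as all the combinations $\lambda f_\omega+(1-\lambda)A$, although for every $A$ there is a predictor that none of them ever beats.
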